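# A short proof of rapid mixing for bipartite graphs and tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two Markov chains of Kannan, Tetali and Vempala: the switch chain on labeled bipartite graphs with given degrees, and the 3-cycle reversal chain on labeled tournaments with given scores. Their analysis required regular or near-regular sequences. We give a short, self-contained proof of rapid mixing for all realizable sequences. For bipartite graphs it recovers the sharp spectral gap bound of Fu, Qin and Wang. We keep their reduction to matrices with three rows. The analysis of three rows, which is the hard part of the existing proofs, is replaced by an elementary argument about the largest change of an eigenfunction under one switch.

For tournaments, rapid mixing for all score sequences is due to McShine. Here the same reduction leaves only the tournaments on four players to be inspected.

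## 1 Introduction

A labeled bipartite graph with given degrees is the same thing as a (0,1)-matrix with given row and column sums. A natural way to sample one is to repeatedly pick a $2\times2$ submatrix and, when possible, change it without disturbing the sums. How long must this go on before the matrix is nearly uniform?

Kannan, Tetali and Vempala [8] gave a polynomial bound for regular degree sequences, announced an extension to near-regular ones, and left the general case open. Canonical path arguments later reached half-regular sequences [11] and all P-stable families [6]. In 2026 Fu, Qin and Wang [7] settled the general case: for $m\times n$ matrices with $m,n\ge2$ and any realizable sums, the lazy chain has spectral gap at least $\binom m2^{-1}\binom n2^{-1}$. We give a simpler proof of this bound, and so of the bipartite theorem of [8]. The result is not new; our contribution is the proof.

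The argument of [7] passes to a chain that resamples two whole rows, and reduces its analysis to three rows by a method of Caputo [2]. We follow both steps. The difficulty lies in the three-row inequality, which takes about nine pages in [7] and uses harmonic analysis on Johnson schemes.

The simplest earlier proof of that inequality that we know is in a preprint of OpenAI [12, Section 3]. It counts the columns of each pattern and proceeds in three stages. Fixed counts are handled by the spectral decomposition of a random transposition operator. The counts themselves are handled through their explicit distribution, monotone likelihood ratios and a quantile coupling. The two estimates are then joined by conditional variance, and the operator bound follows by duality.

Our proof (Lemma 2) needs neither the counts nor a decomposition of the function space. It compares two matrices that differ by a switch, and uses the fact that a switch leaves one of the three rows alone. Its ingredients have antecedents. Exchanges of two columns with equal sums are used in [12], and both [7] and [12] bound an eigenvalue of the chain on counts through the increments of an eigenfunction. That device comes from coupling theory [1, 4]. We apply it to the matrices themselves, with two increments instead of one. The remaining comparison between row resampling and single switches then follows by transposing the matrix.

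The second problem in [8] is to sample a labeled tournament with given scores by reversing 3-cycles. Rapid mixing was proved there for near-regular scores, using asymptotic enumeration. McShine [10] removed the restriction by path coupling. We obtain rapid mixing for all score sequences from the lemma already used for matrices, with no coupling or enumeration. We do not claim to improve her mixing time.

For both problems we show that the transition graph is connected and that its Laplacian has no eigenvalue strictly between 0 and 2. In particular the conductance, as defined in [8], is at least 1. Only elementary linear algebra is assumed.

## 2 The switch chain on bipartite graphs

Let $m,n\ge2$, and let $\Omega$ be the set of $m\times n$ (0,1)-matrices with prescribed row and column sums. The sums may be zero, and we assume only that $\Omega$ is nonempty. A *switch* replaces a submatrix
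$$\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{by}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
or the reverse. The *switch graph* on $\Omega$ joins two matrices when they differ by one switch. The *switch chain* picks two rows and two columns uniformly at random and, if they admit a switch, performs it with probability $1/2$.

**Lemma 1 (Ryser [13])** *The switch graph is connected.*

**Proof.** Order the columns by nonincreasing sum. Suppose the first row has a 0 in column $u$ and a 1 in a later column $v$. Then some other row has a 1 in column $u$ and a 0 in column $v$, so a switch moves the 1 of the first row to the left. Repeating this brings every matrix to one with the same first row $(1,\dots,1,0,\dots,0)$. Delete that row and use induction on the number of rows. □

### 2.1 Three rows.

In this subsection $m=3$. For $f:\Omega\to\mathbb R$, let $A_if(X)$ be the average of $f$ over all matrices in $\Omega$ that have the same $i$th row as $X$. The next lemma is the three-row inequality of [7, Theorem 5.1].

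**Lemma 2** *If $(A_1+A_2+A_3)f=\lambda f$ with $\lambda>2$, then $f$ is constant.*

**Proof.** Call a switch *balanced* if its two columns have the same sum. Let $\delta$ be the largest value of $|f(X)-f(X')|$ over pairs that differ by a switch, and let $\delta_0$ be the largest value over balanced switches. An empty maximum is 0. We claim that if $X$ and $X'$ differ by a switch, then for each $i$,
$$|A_if(X)-A_if(X')|\le
\begin{cases}
0&\text{if the switch does not involve row } i,\\
\delta_0&\text{if the switch is balanced},\\
\delta+\delta_0&\text{always}.
\end{cases}\tag{1}$$
A switch involves only two rows, so summing (1) over $i$ gives
$$\lambda\delta_0\le2\delta_0,\qquad \lambda\delta\le2(\delta+\delta_0).$$
Since $\lambda>2$, we get $\delta_0=0$ and then $\delta=0$. By Lemma 1, $f$ is constant.

It remains to prove (1), whose first case is immediate. By symmetry we may assume that $i=1$ and that the switch involves row 1. Let $u,v$ be its columns. Let $F$ and $F'$ be the sets of matrices in $\Omega$ that share their first row with $X$ and with $X'$, respectively.

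*Balanced switches.* Two columns of length three with the same sum differ in zero or two places. Hence exchanging the whole columns $u$ and $v$ in any matrix of $\Omega$ either does nothing or is a balanced switch. This exchange takes $X$ to $X'$, so it maps $F$ bijectively onto $F'$. It changes $f$ by at most $\delta_0$, which proves the second case.

*Unbalanced switches.* Now we may assume that column $u$ has sum 1 and column $v$ has sum 2. Name the matrices so that the first row has entries $(1,0)$ in columns $(u,v)$ in $X$, and $(0,1)$ in $X'$. Call a column *free* if it has exactly one 1 in rows 2 and 3. Which columns are free depends only on the first row.

Throughout $F$, column $u$ is $(1,0,0)^T$ and column $v$ is $(0,1,1)^T$, so neither is free. Let $U$ be the set of free columns for $F$. A matrix of $F$ is specified by the set $S\subseteq U$ of free columns that have their 1 in row 2. The only constraint is that $S$ has a certain size $s$.

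For $F'$ the free columns are $U\cup\{u,v\}$, and row 2 no longer has a forced 1 in column $v$. So the matrices of $F'$ correspond to the subsets $S'\subseteq U\cup\{u,v\}$ of size $s+1$. Choose $S'$ uniformly at random, and define an $s$-subset $S$ of $U$ as follows.

1. Suppose $S'$ contains exactly one of $u,v$. Put $S=S'\cap U$. The matrix of $S'$ becomes that of $S$ by one switch in columns $u,v$, between row 1 and the row holding the 1 of column $u$.

2. Otherwise $u$ and $v$ have their free 1's in the same row. Choose $w$ uniformly among the columns of $U$ whose free 1 is in the other row. Such a column exists, since $|S'\cap U|$ is $s-1<|U|$ if $u,v\in S'$, and is $s+1>0$ if $u,v\notin S'$. Obtain $S$ from $S'\cap U$ by adding $w$ in the first situation and removing it in the second.

   Column $w$ has sum 1 or 2, so it has the same sum as one of $u,v$. Switch it with that column in rows 2 and 3. This is a balanced switch, and the resulting set contains exactly one of $u,v$ and meets $U$ in $S$. One more switch, as in case 1, gives the matrix of $S$.

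In both cases the values of $f$ at $S$ and $S'$ differ by at most $\delta+\delta_0$. The rule defining $S$ treats all elements of $U$ alike, as the sum of column $w$ was used only to choose the switches. Therefore $S$ is a uniform $s$-subset of $U$, and taking expectations completes the proof of (1). □

## 3 A local condition for rapid mixing

In this section we pass from three rows to any number of rows. The first two lemmas hold for any finite nonempty set $\Omega$, and will also serve for tournaments.

Give $\mathbb R^\Omega$ the standard inner product, and let $\Pi$ be the orthogonal projection onto the functions with sum zero. For symmetric operators, $B\succeq C$ means that $B-C$ is positive semidefinite. Note that a symmetric operator $B$ has no eigenvalue in $(0,1)$ exactly when $B^2-B\succeq0$.

The following is the squaring argument of Caputo [2], used for row pairs in [7]. A similar device for quantum spin systems is due to Knabe [9].

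**Lemma 3** *For each $k$-subset $\alpha$ of a finite index set, let $Q_\alpha$ be an orthogonal projection on $\mathbb R^\Omega$. Suppose that*

1. *$Q_\alpha$ and $Q_\beta$ commute whenever $|\alpha\cup\beta|>k+1$;*
2. *for each $(k+1)$-subset $\gamma$, the operator $H_\gamma=\sum_{\alpha\subset\gamma}Q_\alpha$ has no eigenvalue in $(0,1)$.*

*Then $H=\sum_\alpha Q_\alpha$ has no eigenvalue in $(0,1)$.*

**Proof.** Use $Q_\alpha^2=Q_\alpha$, and group the ordered pairs $\alpha\ne\beta$ by their union:
$$H^2-H=\sum_{\alpha\ne\beta}Q_\alpha Q_\beta
=\sum_{|\gamma|=k+1}(H_\gamma^2-H_\gamma)+\sum_{|\alpha\cup\beta|>k+1}Q_\alpha Q_\beta .$$
Every term on the right is positive semidefinite, because a product of commuting orthogonal projections is an orthogonal projection. □

The *Laplacian* of a graph on $\Omega$ is the symmetric operator $L$ with
$$\langle f,Lf\rangle=\sum_{\text{edges }\{X,X'\}}(f(X)-f(X'))^2 .$$
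As in [8], the *conductance* of the graph is the minimum, over nonempty $W\subset\Omega$ with $|W|\le|\Omega|/2$, of the number of edges leaving $W$ divided by $|W|$. The next lemma is standard.

**Lemma 4** *Suppose $L\succeq2\Pi$. Then the conductance is at least 1. Moreover, consider a chain that moves to each neighbor with probability $p>0$ and otherwise stays put, and suppose it always stays put with probability at least $1/2$. Its spectral gap is at least $2p$. From any starting state it is within total variation distance $\epsilon\in(0,1)$ of uniform after $t\ge\frac1{2p}\ln(|\Omega|/\epsilon)$ steps.*

**Proof.** If $f$ is the indicator of $W$, the number of edges leaving $W$ is
$$\langle f,Lf\rangle\ge2\langle f,\Pi f\rangle=2|W|(1-|W|/|\Omega|)\ge|W|.$$
The transition matrix is $P=I-pL$. Since $2P-I$ is stochastic, the eigenvalues of $P$ are nonnegative, and on the range of $\Pi$ they are at most $1-2p$. So after $t$ steps the distance from uniform is at most $e^{-2pt}$ in $\ell^2$, and at most $\sqrt{|\Omega|}\,e^{-2pt}\le\epsilon$ in $\ell^1$. □

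### 3.1 Generating bipartite graphs with arbitrary degrees.

Let $\Omega$ be as in Section 2. For a set $\alpha$ of rows, an *$\alpha$-class* is a maximal set of matrices in $\Omega$ that agree outside $\alpha$. Deleting the common rows identifies an $\alpha$-class with the set of *all* $|\alpha|\times n$ (0,1)-matrices having certain row and column sums.

For $|\alpha|=2$, let $E_\alpha$ average a function over each $\alpha$-class, and put $Q_\alpha=I-E_\alpha$. Both are orthogonal projections. The operator $E_\alpha$ is the two-row resampling step of [15, 16].

**Lemma 5** $\ \sum_{|\alpha|=2}Q_\alpha\succeq\Pi$.

**Proof.** We check the conditions of Lemma 3 with $k=2$.

Let $\alpha,\beta$ be disjoint pairs. Fix the rows outside $\alpha\cup\beta$ and the vector sum of the two rows in $\alpha$. This also fixes the vector sum of the two rows in $\beta$. The matrices with these data form a Cartesian product, and $E_\alpha,E_\beta$ average over different factors. Hence they commute.

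Let $\gamma$ be a triple of rows. On each $\gamma$-class we have $H_\gamma=3I-(A_1+A_2+A_3)$. By Lemma 2, every eigenvalue of this operator is either 0 or at least 1.

Thus the positive semidefinite operator $H=\sum Q_\alpha$ has no eigenvalue in $(0,1)$. If $Hf=0$, then $Q_\alpha f=0$ for every $\alpha$. So $f$ is unchanged by switches, and is constant by Lemma 1. Hence $H\succeq\Pi$. □

**Theorem 1** *For $m,n\ge2$ and any realizable row and column sums, the Laplacian $L$ of the switch graph satisfies $L\succeq2\Pi$.*

**Proof.** Write $L=\sum_{|\alpha|=2}L_\alpha$, where $L_\alpha$ is the Laplacian of the switches in the row pair $\alpha$. By Lemma 5 it suffices to show that $L_\alpha\succeq2Q_\alpha$ on each $\alpha$-class.

Such a class consists of all $2\times n$ matrices with certain sums. Apply Lemma 5 to their transposes, which are $n\times2$ matrices. The right side of that lemma, the projection onto functions with sum zero on the class, is $Q_\alpha$.

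On the left side, a pair of rows of a transpose is a $2\times2$ block. Its class is either a single matrix or two matrices $X,X'$ that differ by a switch. In the latter case the quadratic form of the projection on that class is $\frac12(f(X)-f(X'))^2$. So the left side is $\frac12L_\alpha$, as required. □

The inequality $L_\alpha\succeq2Q_\alpha$ also follows from the known spectrum of the Bernoulli–Laplace model [5]. Comparisons of this kind between the two chains appear in [3, 7].

**Corollary 2** *For $m,n\ge2$ and any realizable bipartite degree sequence, the switch chain has conductance at least 1 and spectral gap at least $\binom m2^{-1}\binom n2^{-1}$. For $0<\epsilon<1$, it is within $\epsilon$ of uniform after any number of steps*
$$t\ge\binom m2\binom n2\bigl(mn+\ln(1/\epsilon)\bigr).$$

**Proof.** Apply Lemma 4 with $\frac1{2p}=\binom m2\binom n2$ and $|\Omega|\le2^{mn}$. □

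## 4 The reversal chain on tournaments

Now let $\Omega$ be the nonempty set of tournaments on $n$ labeled players with scores (outdegrees) $s_1,\dots,s_n$. The *reversal graph* joins two tournaments when they differ by reversing a directed 3-cycle.

A triple that is not a 3-cycle has exactly one player who beats the other two. So every tournament in $\Omega$ has the same number
$$D=\binom n3-\sum_i\binom{s_i}2$$
of 3-cycles. The *reversal chain* picks one of them uniformly at random and reverses it with probability $1/2$.

**Lemma 6 (Ryser [14])** *The reversal graph is connected.*

**Proof.** Take two tournaments in $\Omega$. The arcs of the first that are reversed in the second form a digraph with equal indegree and outdegree at every vertex. They therefore split into arc-disjoint directed cycles, and it suffices to reverse one such cycle using 3-cycles.

If the cycle has length more than 3, take a chord. The chord forms a shorter directed cycle with one of the two paths into which it cuts the cycle. Reverse this shorter cycle by induction. The chord now forms a shorter directed cycle with the other path. Reversing that one finishes the job and restores the chord. □

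In particular, if $D=0$ there is only one state. We assume $D\ge1$ from now on.

### 4.1 Four players.

**Lemma 7** *Fix a set $\gamma$ of four players, and keep only the edges of the reversal graph that reverse a 3-cycle inside $\gamma$. Every component of the resulting graph is a vertex, an edge or a 4-cycle.*

**Proof.** Within a component, the games not inside $\gamma$ are fixed, and so are the scores inside $\gamma$. If one of these scores is 0 or 3, that player is in no 3-cycle inside $\gamma$. Only one triple can then be reversed, and the component is a vertex or an edge.

Otherwise the scores are $2,2,1,1$. Call the players with score 2 $a,b$ and those with score 1 $c,d$, naming them so that $a\to b$ and $c\to d$. The scores then force $a\to c$, $b\to c$, $d\to a$ and $b\to d$. So the tournament on $\gamma$ is determined by the outcomes of the two games $ab$ and $cd$.

Its 3-cycles are $abd$ and $acd$. Reversing the first changes the outcome of $ab$ and not of $cd$, and reversing the second does the opposite. The same holds at each of the four states, so they form a 4-cycle. □

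### 4.2 Arbitrary scores and proof of rapid mixing.

**Theorem 3** *For any realizable score sequence with $D\ge1$, the Laplacian $L$ of the reversal graph satisfies $L\succeq2\Pi$. Hence the reversal chain has conductance at least 1 and spectral gap at least $1/D$. For $0<\epsilon<1$, it is within $\epsilon$ of uniform after any number of steps $t\ge D\,(n^2+\ln(1/\epsilon))$.*

**Proof.** For a triple $\alpha$, let $\tau_\alpha$ be the involution of $\Omega$ that reverses $\alpha$ if it is a 3-cycle and does nothing otherwise. Then $Q_\alpha f=\frac12(f-f\circ\tau_\alpha)$ defines an orthogonal projection, and $\sum_\alpha Q_\alpha=\frac12L$.

Apply Lemma 3 with $k=3$. If $|\alpha\cup\beta|>4$, the two triples share no game, so $\tau_\alpha$ and $\tau_\beta$ commute. If $|\gamma|=4$, then $H_\gamma$ is half the Laplacian of the graph in Lemma 7. The Laplacians of a vertex, an edge and a 4-cycle have all their eigenvalues in $\{0,2,4\}$, so $H_\gamma$ has none in $(0,1)$.

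Thus $L$ has no eigenvalue in $(0,2)$. By Lemma 6 its kernel consists of the constants, so $L\succeq2\Pi$. Now use Lemma 4 with $p=1/(2D)$ and $|\Omega|\le2^{\binom n2}$. □

## 5 Conclusion

Corollary 2 and Theorem 3 contain the two rapid mixing theorems of [8], without their regularity assumptions. The constant 2 in $L\succeq2\Pi$ is best possible for both problems, as the $2\times2$ permutation matrices and the two cyclic tournaments on three players show. The resulting mixing times are not claimed to be optimal.

We have not treated non-bipartite graphs, which [8] mentions without stating a theorem. There the resampling steps for disjoint pairs need not commute, so Lemma 3 does not apply directly. The preprint [12] handles this with a further estimate. Lemma 2 can replace its three-row section, and it would be interesting to find an equally short treatment of the disjoint pairs.
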